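# Series Estimation of Stable Nonparametric Dynamic Panels of Any Shape, with Effective Sample Size $N(T-H_T)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the function $m$ on a compact interval in the model $y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t}$. We assume independent units, bounded effects, stable and nearly stationary dynamics, and an overlap condition. The errors are homoskedastic martingale differences with four moments and a regular density. Let $n=N(T-H_T)$, where $H_T=1+1/2+\cdots+1/T$. The results hold whenever $N\ge1$, $T\ge2$ and $NT\to\infty$. A two-step series estimator recovers $m$, up to a constant, at the mean square rate $n^{-2\delta/(2\delta+1)}$ for every Hölder smoothness $\delta>0$. No smoothness is needed outside the interval. With undersmoothing, its pointwise contrasts are asymptotically normal and need no bias correction. Over Sobolev balls of integer order $\delta\ge2$, the minimax risk is asymptotically Pinsker's bound for $n$ observations. This last result needs a compactness condition outside the interval and a class wide enough to contain nearly Gaussian panels. In that class the unknown effects cost $H_T$ periods per unit.

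*Key words and phrases:* Dynamic panel, fixed effects, series estimation, forward deviations, incidental parameters, minimax risk, Pinsker's constant.

*JEL classifications:* C14, C23

## 1 Introduction

In a dynamic panel, removing the fixed effects makes the regressor correlated with the transformed error (Nickell, 1981). When the autoregressive function is nonparametric, this difficulty has been handled by one method for long panels and by another for short panels. This paper gives one estimator for both cases and determines how much information the fixed effects destroy.

For long panels, the closest work is Lee (2005), published as Lee (2014). He studies the within-group estimator with $K$ series terms when both $N$ and $T$ diverge. Theorem 3.1 of Lee (2005) bounds the integrated squared error by $O_p(K/NT+K^{-2\delta}+\zeta_0^2(K)K/NT)$, where $\delta$ is the smoothness and $\zeta_0(K)$ bounds the basis. For splines $\zeta_0^2(K)\asymp K$, so the best rate this gives is $(NT)^{-\delta/(\delta+1)}$. His normal limit, Theorem 3.2, contains a bias term. It requires $N/T\to\kappa\in(0,\infty)$ and, for splines, $K^4/NT\to0$ and $\delta>2$.

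For short panels, Su and Lu (2013) take first differences and treat $m$ as the solution of a Fredholm equation of the second kind. They prove uniform consistency and asymptotic normality of an iterative local polynomial estimator. Su and Zhang (2016) treat partially linear models with fixed $T$, and Wu, Sun and Xiao (2026) study debiased estimation of treatment effects in nonparametric panels with endogeneity. Efficiency bounds for finite-dimensional parameters under feedback are given by Chamberlain (1992) and Bonhomme, Dano and Graham (2025). We know of no earlier result that covers all panel shapes for the function $m$, or that gives its exact minimax risk.

We obtain three results, for any sequence with $N\ge1$, $T\ge2$ and $NT\to\infty$. Put $n=N(T-H_T)$, so that $NT/4\le n\le NT$.

1. The mean square error is $O(K/n+K^{-2\delta})$ (Theorem 3.1). Lee's third term is absent, and Stone's (1982) rate is attained for every $\delta>0$.
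2. With undersmoothing, pointwise contrasts have a centered normal limit, with $K$ as large as $n^{1-\alpha}$ for any $\alpha>0$ (Theorem 3.2).
3. Over Sobolev balls of integer order $\delta\ge2$, the minimax risk is asymptotically that of a cross section regression with $n$ observations, including the constant (Theorem 4.1).

All three use Assumptions E1–E3 below. These allow martingale difference errors. They also add to Lee's stated conditions a bound on the effects, regularity of the error density, and overlap. Proposition 2.1 verifies them in his model with bounded effects and, for example, normal, logistic or Student errors. Uniformity over $m$ in the second and third results needs a compactness condition. The lower bound in the third is for the martingale difference class, with constants that admit nearly Gaussian panels.

Several ingredients are borrowed. Forward deviations are from Arellano and Bover (1995), and the integral equation viewpoint is that of Su and Lu (2013). Our first step is a sample version of value iteration (Puterman, 1994). Following an undersmoothed pilot by a second smoother is familiar from additive models (Horowitz and Mammen, 2004). The filter and the prior are Pinsker's (1980), adapted to a nonuniform design along the lines of Golubev and Nussbaum (1990) and Efromovich (1996). We use the van Trees inequality as Belitser and Levit (1995) do. The new parts are an analysis of the pilot that is uniform in $(N,T)$ and uses no smoothness of $m$, and the least favorable family that produces $T-H_T$.

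Section 2 states the model. Section 3 defines the estimator and gives its rate and limit distribution. Section 4 derives the exact minimax risk, and Section 5 concludes. Proofs are in the Appendix.

A note on notation: $V(y)=1+|y|$, $J=\lceil\log^2n\rceil$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. Positive constants $c$ and $C$ may change from line to line. They depend only on the constants in the assumptions, unless we say otherwise. All bounds are for large $n$.

## 2 Model

We observe $y_{i,0},\dots,y_{i,T}$ for $i=1,\dots,N$, where

$$y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t},\qquad t=1,\dots,T, \tag{1}$$

and $m$ is Borel measurable. The aim is to estimate $m$, up to an additive constant, on $\mathcal Y=[0,1]$. Any other compact interval reduces to this one by an affine change of units. Let $\mathcal F_{i,t}=\sigma(\mu_i,y_{i,0},\dots,y_{i,t})$.

The law of the panel may change with $(N,T)$. The following are held fixed: $\sigma>0$, $\rho\in(0,1)$, finite constants $B,B_2,B_3,\dots$, and a positive continuous function $q_*$.

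**Assumption E1 (errors)** *(i) The vectors $(\mu_i,y_{i,0},\dots,y_{i,T})$ are independent over $i$. (ii) Given $\mathcal F_{i,t-1}$, the error $u_{i,t}$ has an absolutely continuous density $q_{i,t}\ge q_*$ with mean zero, variance $\sigma^2$, and $\int V^4(q_{i,t}+|q_{i,t}'|)\le B$. (iii) Each $y_{i,0}$ has an absolutely continuous density that satisfies the same integral bound.*

Let $f_t$ be the average over $i$ of the densities of $y_{i,t-1}$.

**Assumption E2 (stability)** *(i) $|\mu_i|\le B$ and $|m(y)|\le\rho|y|+B$. (ii) The $\beta$-mixing coefficients of each $(y_{i,t})_{0\le t\le T}$ satisfy $\beta_i(k)\le B\rho^k$. (iii) $f_s\le(1+B/\log^2n)f_t$ for $1\le t<s\le T$.*

The units need not be identically distributed, and the $\mu_i$ may be nonrandom. In long panels one conditions on the effects, as Lee does, so that (ii) can hold. Part (iii) holds under stationarity.

We will compare each period with all later ones. Let $c_t=1/(T-t+1)$ and $w_t=(T-t)c_t=1-c_t$, so that $\sum_{t=1}^Tw_t=T-H_T$. Define

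$$\mathbb M_n\psi=\frac1n\sum_{i=1}^N\sum_{1\le t<s\le T}c_t\,\psi(y_{i,t-1},y_{i,t},y_{i,s-1},y_{i,s}),\qquad \mathbb M\psi=\mathbb E\,\mathbb M_n\psi .$$

Both are probability measures on $\mathbb R^4$. We call their coordinates $(X,Y,X^+,Y^+)$. Under $\mathbb M$, let $f$ and $f^+$ be the densities of $X$ and $X^+$, and write their joint density as $\kappa(x,y)f(x)f(y)$. Lemma A.1 shows that $f>0$. Let $P$ be the Markov kernel $Ph(x)=\mathbb M[h(X^+)\mid X=x]$. Then (1) implies

$$\mathbb M[Y-Y^+\mid X]=m(X)-Pm(X). \tag{2}$$

**Assumption E3 (overlap)** *For each integer $k\ge2$ and almost every $x\in\mathcal Y$, $\int\kappa(x,y)^kf(y)\,dy\le B_k$.*

In words, the states reached from $\mathcal Y$ also occur often enough as regressors. The next result gives primitive conditions in Lee's setting.

**Proposition 2.1** *Let the $\mu_i$ be nonrandom and let E2(i) hold. Let the errors be i.i.d. with mean zero and a positive, absolutely continuous density $q$ such that $\int V^4(q+|q'|)<\infty$ and*

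$$\int\sup_{|a|\le R}\Big\{\frac{q(u)}{q(u+a)}\Big\}^kq(u)\,du<\infty\quad\text{for all }k,R>0. \tag{3}$$

*Let each unit start, independently, from its invariant distribution. Then E1–E3 hold, with constants that depend only on $q$ and on the constants in E2(i).*

Condition (3) holds for normal errors and whenever $\log q$ is Lipschitz. The proposition therefore covers normal, logistic and Laplace errors, and Student errors with more than four degrees of freedom.

## 3 Forward-Deviation Series Estimation

### 3.1 The estimator

Equation (2) involves $m$ outside $\mathcal Y$, as does the within transformation. We therefore begin with a rough estimate on a growing range. Given an integer $K$, put $L=\lceil n^{1/2}K^{-1/3}\rceil$. Let $A_1,A_2,\dots$ be those intervals

$$\{y:\ l/L\le y/\sqrt{1+y^2}<(l+1)/L\},\qquad l\in\mathbb Z,$$

that are nonempty and lie in $[-L^{1/3},L^{1/3}]$. There are at most $2L$ of these cells. Write $1_j$ for the indicator of $A_j$. Starting from $\widetilde m_0=0$, iterate

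$$\widetilde m_{k+1}=\sum_j1_j\,\frac{\mathbb M_n[1_j(X)\{Y-Y^++\widetilde m_k(X^+)\}]}{\mathbb M_n1_j(X)+L^{-2}}, \tag{4}$$

and set $\widetilde m=\widetilde m_J$.

For the second step, cut $\mathcal Y$ into $K$ equal subintervals and fix a degree $d\ge0$. Let the vector $g=(g_l)$ collect the Legendre polynomials of degree at most $d$ on each subinterval. They are normalized in $L^2[0,1]$ and vanish off their subinterval. Put $\widehat\Gamma=\mathbb M_n[g(X)g(X)^\top]$ and

$$\widehat m(y)=g(y)^\top\widehat\Gamma^{-1}\,\mathbb M_n[g(X)\{Y-Y^++\widetilde m(X^+)\}]. \tag{5}$$

Equivalently, $\widehat m$ is the least squares fit, with weights $w_t$ and $t<T$, of

$$y_{i,t}-\frac1{T-t}\sum_{s>t}\{y_{i,s}-\widetilde m(y_{i,s-1})\}$$

on $g(y_{i,t-1})$. Estimators are set to zero if $\widehat\Gamma$ is singular. In statements about expected loss, the final estimator is clipped to $[-n,n]$.

### 3.2 Regularity conditions

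**Assumption NT** *$N\ge1$, $T\ge2$ and $NT\to\infty$.*

Either dimension may stay fixed.

**Assumption W1** *$n^\alpha\le K\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1/2)$.*

**Assumption W2** *$m$ belongs to a fixed set $\mathcal M$ that is relatively compact in $L^2[-R,R]$ for every $R$.*

W2 is automatic if $m$ does not change with the sample size, so it imposes no smoothness. Let $b_K$ and $\bar b_K$ be the distances from $m$ to the span of $g$, in $L^2(\mathcal Y)$ and in the supremum norm on $\mathcal Y$ respectively.

### 3.3 Asymptotic properties

**Theorem 3.1 (Convergence rate)** *Under NT, E1–E3 and W1, there is a nonrandom $c_*$ with $|c_*|\le C$ such that $m_*=m-c_*$ satisfies*

$$\mathbb E\|\widehat m-m_*\|^2\le C\Big(\frac Kn+b_K^2\Big),\qquad \sup_{y\in\mathcal Y}\mathbb E\{\widehat m(y)-m_*(y)\}^2\le C\Big(\frac Kn+\bar b_K^2\Big).$$

Under Lee's normalization $m(0)=0$, the second bound also holds for $\widehat m(y)-\widehat m(0)$ as an estimator of $m(y)$.

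**Theorem 3.2 (Asymptotic normality)** *Let NT, E1–E3, W1 and W2 hold, and suppose $n\bar b_K^2/K\to0$. Fix $y\in(0,1]$. Put $\gamma=g(y)-g(0)$, $\Gamma=\mathbb E\widehat\Gamma$ and*

$$v=\frac{\sigma^2\gamma^\top\Gamma^{-1}\gamma}{N(T-H_T)}.$$

*Then $v\asymp K/n$ and*

$$v^{-1/2}\big[\{\widehat m(y)-\widehat m(0)\}-\{m(y)-m(0)\}\big]\to_d\mathcal N(0,1).$$

*The same holds when $\Gamma$ is replaced by $\widehat\Gamma$ and $\sigma^2$ by $\widehat\sigma^2=\frac12\mathbb M_n\{Y-Y^+-\widetilde m(X)+\widetilde m(X^+)\}^2$.*

**Remark 3.3 (Choice of $K$)** Suppose $m$ is Hölder of order $\delta>0$ on $\mathcal Y$ and $d+1\ge\delta$. Then $b_K\le\bar b_K=O(K^{-\delta})$. The choice $K\asymp n^{1/(2\delta+1)}$ gives the rate $(NT)^{-2\delta/(2\delta+1)}$. Theorem 3.2 applies whenever $K/n^{1/(2\delta+1)}\to\infty$ and $K\le n^{1-\alpha}$. Such choices exist for every $\delta>0$.

## 4 Extension: The Exact Minimax Risk

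Fix an integer $\delta\ge2$ and $Q>0$. Let $\mathcal P$ be the set of models that satisfy E1–E3 and W2 and in which $m$ belongs to the Sobolev ball $\int_0^1(m^{(\delta)})^2\le Q$. The loss is $\mathcal L(h)=\min_{a\in\mathbb R}\|h-m-a\|^2$. For each model $\mathbb P\in\mathcal P$, define $I$, $\Omega$ and $R_n$ by

$$I=\sigma^2\int_0^1\frac{dy}{f(y)},\qquad \Omega^{2\delta+1}=\frac{\pi(\delta+1)(2\delta+1)Qn}{\delta I}, \tag{6}$$

$$R_n(\mathbb P)=\frac{\delta I\Omega}{\pi(\delta+1)n}=\{(2\delta+1)Q\}^{\frac1{2\delta+1}}\Big\{\frac{\delta I}{\pi(\delta+1)N(T-H_T)}\Big\}^{\frac{2\delta}{2\delta+1}}.$$

This is Pinsker's bound for a regression with $n$ independent observations, design density $f$, and normal errors of variance $\sigma^2$.

To attain it, compute $\widehat m$ with $d=\delta-1$ and $K=\lceil n^{1/(2\delta+1)}\log n\rceil$. Define $\widehat\Omega$ by (6), with $f$ replaced by the histogram of $X$ under $\mathbb M_n$ on the $K$ subintervals. Let $S_\Omega$ multiply the coefficient of $e^{2\pi\mathrm iky}$ in a Fourier series on $[0,1]$ by

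$$\ell_k=\begin{cases}1,&|2\pi k|\le n^{1/(4\delta+2)},\\ (1-|2\pi k/\Omega|^\delta)_+,&\text{otherwise.}\end{cases}$$

Let $\vartheta_n$ be a smooth cutoff with values in $[0,1]$ and compact support in $(0,1)$. It equals one on $[\log^{-2}n,1-\log^{-2}n]$, and its $j$th derivative is $O(\log^{2j}n)$. Define

$$\check m=(1-\vartheta_n)\widehat m+S_{\widehat\Omega}(\vartheta_n\widehat m).$$

As in Pinsker's theorem, this estimator uses $\sigma$, $\delta$ and $Q$.

**Theorem 4.1 (Exact minimax risk)** *Let NT hold and let $\delta\ge2$ be an integer.*

*(i) $\displaystyle\limsup\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\mathcal L(\check m)/R_n(\mathbb P)\le1$.*

*(ii) Suppose $B$ and the $B_k$ are large enough, and $q_*$ small enough, in terms of $\sigma$. Suppose also that $\mathcal M$ contains all smooth members of the Sobolev ball that are supported in $(0,1)$. Then*

$$\lim\ \inf_{h}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\mathcal L(h)/R_n(\mathbb P)=1,$$

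*where the infimum is over all estimators.*

A unit is thus worth $1/2$ observation when $T=2$, $7/6$ when $T=3$, and about $7.07$ when $T=10$. The proof shows where the loss comes from. Under a martingale difference restriction, the distribution of $\mu_i$ given the past can shift with $y_{i,t-1}$ so as to mimic a local change in $m$. Only periods $t,\dots,T$ then help to separate the two, and period $t$ loses the fraction $1/(T-t+1)$ of its information. These fractions sum to $H_T$.

## 5 Concluding Remarks

Under E1–E3, fixed effects do not slow the nonparametric rate in a dynamic panel of any shape, and they need not bias the limit distribution. In the setting of Theorem 4.1, their whole first-order cost is the replacement of $NT$ by $N(T-H_T)$.

The lower bound uses errors whose higher conditional moments depend on the past. It does not exclude a smaller constant when the errors are known to be i.i.d. We have not treated unbounded effects, exogenous covariates, or adaptation to unknown smoothness.

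## Appendix A: Mathematical Proofs

### A.1 Useful lemmas

The lemmas assume NT, E1–E3 and W1. We drop the index $i$ within a unit. Put $\nu_n=\mathbb M_n-\mathbb M$ and $\varepsilon=\alpha/100$. When $\mathbb M$ or $\nu_n$ is applied to a random step function, its coefficients are held fixed. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3). Suppose a Markov kernel satisfies $PV\le\rho V+C$. Suppose also that, for each $R$ and all $|x|\le R$, $P(x,\cdot)$ dominates $c_R>0$ times Lebesgue measure on $\mathcal Y$. Then $P$ has a unique invariant law $\varpi$, and $|P^kh-\varpi(h)|\le C_1\rho_1^kV$ whenever $|h|\le V$. Here $C_1$ and $\rho_1<1$ depend only on $\rho$, $C$ and $(c_R)$.

**Lemma A.1** *(i) $\mathbb E[V(y_s)^k\mid\mathcal F_t]\le CV(y_t)^k$ for $s\ge t$ and $1\le k\le4$. The marginal densities of the $y_s$, and their conditional densities given $\mathcal F_t$ for $t<s$, are at most $B$.*

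*(ii) $f>0$, $c\le f\le C$ on $\mathcal Y$, $\int V^4(f+|f'|)\le C$, and $f^+\le(1+C/J)f$.*

*(iii) $PV\le\rho V+C$, and $|P^km-c_*|\le C\rho_1^kV$ for some $\rho_1<1$ and $|c_*|\le C$.*

Part (iii) defines $c_*$, and hence $m_*=m-c_*$. Index the terms of $\mathbb M_n$ by $(i,t,s)$. Call two terms *neighbors* if they belong to the same unit and a date $t$ or $s$ of one is within $J$ of a date of the other.

**Lemma A.2** *(i) For bounded $\psi$ and each integer $k\ge1$,*

$$\{\mathbb E(\nu_n\psi)^{2k}\}^{1/2k}\le C_k\log^3n\,\big\{(\mathbb M\psi^2/n)^{1/2}+\|\psi\|_\infty/n\big\}.$$

*(ii) Suppose $|\psi|\le n^A\{V(X)+V(Y)+V(X^+)+V(Y^+)\}$ for a fixed $A$. Then terms that are not neighbors have negligible covariance, and $\mathbb E(\nu_n\psi)^2\le C\log^3n\,\mathbb M\psi^2/n$ up to a negligible term.*

**Lemma A.3** *For real $x_1,\dots,x_T$, put $x_s^*=w_sx_s-\sum_{t<s}c_tx_t$. Then*

$$\sum_{t<s}c_tx_t(u_t-u_s)=\sum_sx_s^*u_s,\qquad \sum_s(x_s^*)^2=\sum_tw_tx_t^2,\qquad \sum_s\Big(\sum_{t<s}c_tx_t\Big)^2\le4\sum_tw_tx_t^2 .$$

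The next lemmas concern the first step. Put $p_j=\mathbb M1_j(X)$, $\bar p_j=p_j+L^{-2}$, and

$$\Lambda h=\sum_j\frac{1_j}{\bar p_j}\int_{A_j}hf,\qquad \Pi h=\sum_j\frac{1_j}{|A_j|}\int_{A_j}h,\qquad P^*a(y)=\int a(x)\kappa(x,y)f(x)\,dx .$$

The population version of (4) is $h_0=0$, $h_{k+1}=\Lambda(m-Pm+Ph_k)$. We split the error of the first step as

$$\widetilde m-m_*=\Delta_J+D+r,\qquad \Delta_k=\widetilde m_k-h_k,\quad D=h_J-\Pi m_*,\quad r=\Pi m_*-m_* . \tag{a1}$$

**Lemma A.4** *(i) $|h_k|\le CJV$ for $k\le J$. (ii) $\int|D|f\le CJ/L$ and $\|D\|_\infty\le CJL^{1/3}$. (iii) $|r|\le CV$, $|Pr|\le CV^4/L$, and $|\mathbb E[r(y_t)\mid\mathcal F_{t-1}]|\le CL^{-1/3}V(y_{t-1})^2$.*

For each basis function $g_l$, define nonrandom functions

$$a_l=P^*g_l\cdot1\{|P^*g_l|\le n^\varepsilon K^{-1/2}\},\qquad a_{l,J}=\Lambda a_l,\qquad a_{l,k}=\Lambda P^*a_{l,k+1}\quad(0\le k<J).$$

Let $\mathcal E$ be the event that

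$$|\nu_n\psi|\le n^\varepsilon\{(\mathbb M\psi^2/n)^{1/2}+\|\psi\|_\infty/n\}$$

holds for all of the following functions $\psi$:

- the products $g_l(X)g_{l'}(X)$;
- the products $a(X)1_j(X)$ and $a(X)1_j(X^+)$, with $a$ equal to $1$, to some $g_l$, or to some $a_{l,k}$.

There are polynomially many such functions, so $\mathbb P(\mathcal E^c)$ is negligible by Lemma A.2(i). Note that $n\bar p_j\ge cK^{2/3}$ and that $\widehat\Gamma$ is block diagonal with blocks of fixed size. Hence, on $\mathcal E$,

$$|\nu_n1_j(X)|+|\nu_n1_j(X^+)|\le\bar p_j/J,\qquad \|\widehat\Gamma-\Gamma\|_{\rm op}\le n^{-\alpha/4}. \tag{a2}$$

The eigenvalues of $\Gamma$ lie in $[c,C]$ by Lemma A.1(ii). For a step function $\Delta$ with values $\Delta(j)$ on the cells, put $\|\Delta\|_*^2=\sum_j\bar p_j\Delta(j)^2$.

**Lemma A.5** *$\mathbb E[1_{\mathcal E}\max_{k\le J}\|\Delta_k\|_*^2]\le Cn^\varepsilon L/n$.*

Define the vectors

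$$\xi=\mathbb M_n[g(X)\{Y-Y^+-m(X)+m(X^+)\}],\qquad \zeta=\nu_n[g(X)r(X^+)] .$$

**Lemma A.6** *Both vectors have mean zero, and $\operatorname{Var}\xi=\sigma^2\Gamma/n$. Also $\|\operatorname{Var}\zeta\|_{\rm op}\le\eta_n/n$ with $\eta_n\le C$. Under W2, $\eta_n\to0$ uniformly over the models.*

**Lemma A.7** *We have*

$$\mathbb M_n[g(X)\{Y-Y^++\widetilde m(X^+)-m_*(X)\}]=\xi+\zeta+e,$$

*where $\max_l\mathbb E[1_{\mathcal E}e_l^2]\le Cn^{-1-c}$.*

### A.2 Proofs of the lemmas in A.1

**Proof of Lemma A.1** Iterate $|y_s|\le\rho|y_{s-1}|+2B+|u_s|$ and apply Minkowski's inequality. This gives the moment bounds and $PV\le\rho V+C$. A density is bounded by the integral of the absolute value of its derivative, which completes (i).

Given $\mathcal F_{t-1}$, the density of $y_t$ is $p(y)=q_t(y-m(y_{t-1})-\mu)$. Since $V(u+a)\le V(u)V(a)$,

$$\int V^4(p+|p'|)\le CV(y_{t-1})^4 . \tag{a3}$$

Averaging, together with E1(iii), bounds $\int V^4(f+|f'|)$.

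Suppose $|y_{t-1}|\le R$ and $s>t$. By (i), there is $R'$ depending on $R$ such that $|y_{s-2}|\le R'$ with conditional probability at least $1/2$. Since $q_{s-1}\ge q_*$, the density of $y_{s-1}$ given $\mathcal F_{t-1}$ is at least some $c_R>0$ on $\mathcal Y$. In the same way, $f_T$ is positive everywhere and at least $c$ on $\mathcal Y$. Assumption E2(iii) now gives the rest of (ii).

We have also verified the hypotheses of Harris' theorem for $P$, after redefining $P(x,\cdot)$ on a null set of $x$. Take $c_*=\varpi(m)$. ■

**Proof of Lemma A.2** The moment count is the usual one for dependency graphs (Janson, 1988). Give the term $(i,t,s)$ the weight $c_t$, so that the total weight is $n$. Within a unit, the terms with a given $t$ have total weight at most 1, and those with a given $s$ at most $H_T$. The neighbors of any term therefore have total weight at most $W=2(2J+1)(1+H_T)\le C\log^3n$.

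Expand $\mathbb E(n\nu_n\psi)^{2k}$, and split each collection of $2k$ centered terms into connected components. Sort the dates within each unit and cut at every gap larger than $J$. Each resulting stretch belongs to one component. By E2(ii), the joint law of the stretches is within $4kB\rho^J$ in total variation of the product of their laws. The expectation thus factorizes over components up to $O(\rho^J)\|\psi\|_\infty^{2k}$. These errors sum to $O(\|\psi\|_\infty^{2k})$.

A component with one term has mean zero. For a component with $j\ge2$ terms, the expected absolute product is at most $(2\|\psi\|_\infty)^{j-2}$ times the average of their variances. Summing along spanning trees, the weighted total over such components is at most

$$C_jW^{j-1}\|\psi\|_\infty^{j-2}\,n\mathbb M\psi^2\le C_j\{(Wn\mathbb M\psi^2)^{1/2}+W\|\psi\|_\infty\}^j .$$

Multiplying over components proves (i).

For (ii), truncate $\psi$ at $n^{A'}$. By the fourth moment bound, the discarded part of each term has $L^2$ norm $O(n^{2A-A'})$. Truncated terms that are not neighbors have covariance $O(n^{2A'}\rho^J)$. Since $A'$ is arbitrary, the first claim follows. For neighbors, bound each covariance by the average of the two variances. ■

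**Proof of Lemma A.3** The first identity is a rearrangement. Let $\mathbf e_t$ be the unit vectors of $\mathbb R^T$ and put $\mathbf v_t=\mathbf e_t-c_t\sum_{s\ge t}\mathbf e_s$. Then $x^*=\sum_tx_t\mathbf v_t$. Each $\mathbf v_t$ sums to zero, vanishes before $t$, and is constant after $t$. These vectors are therefore orthogonal, and $|\mathbf v_t|^2=w_t$. This gives the second identity. The inequality follows from the triangle inequality and $w_s^2\le w_s$. ■

**Proof of Lemma A.4** The function that defines the cells has derivative $(1+y^2)^{-3/2}$. Put $V_j=\sup_{A_j}V$. Then $|A_j|\asymp V_j^3/L\le C$, and the cells cover $\{|y|\le L^{1/3}/2\}$. Comparing sums with integrals gives

$$\sum_jV_j\le CL,\qquad \sum_jV_j^2\le CL\log n . \tag{a4}$$

Since the cells have bounded length, $\Lambda V\le V+C$. Hence $\Lambda PV\le\rho V+C$, and $(\Lambda P)^lV\le CV$ for all $l$. Part (i) follows from $h_k=\sum_{l<k}(\Lambda P)^l\Lambda(m-Pm)$.

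Let $|h|\le V$, let $p$ be an absolutely continuous density, and let $A_0$ be the complement of the cells. On a cell, $h-\Pi h$ has integral zero, so

$$\Big|\int_{A_j}(h-\Pi h)p\Big|\le2V_j|A_j|\int_{A_j}|p'| .$$

On $A_0$ we have $V\le8V^4/L$. Therefore

$$\sum_{j\ge1}\Big|\int_{A_j}(h-\Pi h)p\Big|+\int_{A_0}|h|p\le\frac CL\int V^4(p+|p'|). \tag{a5}$$

With (a3), this yields

$$|\mathbb E[(h-\Pi h)(y_t)\mid\mathcal F_{t-1}]|\le C\min\{V,V^4/L\}(y_{t-1}),\qquad |P(h-\Pi h)|\le CV^4/L. \tag{a6}$$

Part (iii) follows because $\min\{V,V^4/L\}\le V^2L^{-1/3}$.

Next, $\Lambda\Pi h-\Pi h=-L^{-2}\bar p_j^{-1}\Pi h$ on $A_j$. Using (a4), and (a5) with $p=f$, we get

$$\int|\Lambda h-\Pi h|f\le C/L+L^{-2}\sum_jV_j\le C/L. \tag{a7}$$

Put $\bar m_k=m-P^km$ and $D_k=h_k-\Pi\bar m_k$. Then $|\bar m_k|\le CV$, $D_0=0$, and

$$D_{k+1}=(\Lambda-\Pi)\bar m_{k+1}+\Lambda P(\Pi\bar m_k-\bar m_k)+\Lambda PD_k .$$

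On $L^1(f)$, the operator $\Lambda$ has norm at most 1, and $P$ has norm at most $1+C/J$. By (a6) and (a7), $\int|D_J|f\le CJ/L$. Also $|D-D_J|\le C\rho_1^JV$ by Lemma A.1(iii). This gives the first bound in (ii). The second follows from (i), since $D$ vanishes outside the cells. ■

**Proof of Lemma A.5** Put $Z_k=Y-Y^++h_k(X^+)-h_{k+1}(X)$. By (2), $\mathbb M[1_j(X)Z_k]=L^{-2}h_{k+1}(j)$. Subtracting the population recursion from (4) gives

$$\{\bar p_j+\nu_n1_j(X)\}\Delta_{k+1}(j)=\nu_n[1_j(X)Z_k]+\mathbb M_n[1_j(X)\Delta_k(X^+)] . \tag{a8}$$

On $\mathcal E$, the Cauchy–Schwarz inequality, (a2) and Lemma A.1(ii) give

$$\sum_j\bar p_j\Big(\frac{\mathbb M_n[1_j(X)\Delta_k(X^+)]}{\bar p_j+\nu_n1_j(X)}\Big)^2\le\Big(1+\frac CJ\Big)\mathbb M_n\Delta_k(X^+)^2\le\Big(1+\frac CJ\Big)\|\Delta_k\|_*^2 .$$

Since $(1+C/J)^J$ is bounded, on $\mathcal E$ we have

$$\max_{k\le J}\|\Delta_k\|_*\le C\sum_{k<J}\Big\{\sum_j(\nu_n[1_j(X)Z_k])^2/\bar p_j\Big\}^{1/2}.$$

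Lemmas A.1(i) and A.4(i) give $\mathbb M[1_j(X)Z_k^2]\le CJ^2V_j^2p_j$. Now apply Lemma A.2(ii) and (a4). ■

**Proof of Lemma A.6** Let $\varphi=\gamma^\top g$ with $|\gamma|=1$. Apply Lemma A.3 to $x_{i,t}=\varphi(y_{i,t-1})$. It gives $\gamma^\top\xi=n^{-1}\sum_{i,s}x_{i,s}^*u_{i,s}$, where $x^*_{i,s}$ is $\mathcal F_{i,s-1}$-measurable. The mean is zero and the variance is $\sigma^2\mathbb M\varphi(X)^2/n$.

For $\zeta$, write $\psi_{ts}=\varphi(y_{t-1})r(y_{s-1})$. Lemma A.1(i) gives $\mathbb E\psi_{ts}^2\le C$. By Lemma A.2(ii), we need only consider neighbors $(t,s)$ and $(t',s')$.

*Case $s<s'$.* Both $\psi_{ts}$ and $\varphi(y_{t'-1})$ are $\mathcal F_{s'-2}$-measurable. By Lemmas A.4(iii) and A.1(i), $\mathbb E[\psi_{t's'}\mid\mathcal F_{s'-2}]$ has $L^2$ norm at most $CL^{-1/3}$. The covariance is therefore $O(L^{-1/3})$. These pairs, and those with $s>s'$, contribute at most $CL^{-1/3}\log^3n/n$ to the variance.

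*Case $s=s'$.* For $t<s$ and $y_{t-1}\in\mathcal Y$, Lemma A.1(i) gives

$$\mathbb E[r(y_{s-1})^2\mid\mathcal F_{t-1}]\le\eta_n':=C\inf_{R\ge1}\Big(\int_{-R}^Rr^2+R^{-2}\Big).$$

Expand the square below, condition at the later of the two dates, and use Lemma A.3:

$$\sum_s\mathbb E\Big(\sum_{t<s}c_t\psi_{ts}\Big)^2\le\eta_n'\sum_s\mathbb E\Big(\sum_{t<s}c_t|\varphi(y_{t-1})|\Big)^2\le C\eta_n'(T-H_T).$$

These pairs contribute at most $C\eta_n'/n$.

Clearly $\eta_n'\le C$. On a fixed interval the cells have length $O(1/L)$. The uniformly bounded operators $\Pi$ thus converge strongly to the identity in $L^2$ on that interval, and they reproduce constants there. Strong convergence is uniform on compact sets, so W2 gives $\eta_n'\to0$ uniformly. ■

**Proof of Lemma A.7** By (a1),

$$e_l=\mathbb M[g_l(X)r(X^+)]+\mathbb M_n[g_l(X)D(X^+)]+\nu_n[g_l(X)\Delta_J(X^+)]+\mathbb M[g_l(X)\Delta_J(X^+)] .$$

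We bound the root mean square of each term on $\mathcal E$. We use $\int|g_l|\le K^{-1/2}$, $\|g_l\|_\infty\le CK^{1/2}$, and

$$K^{-1/2}/L\asymp K^{1/6}L/n\asymp K^{-1/6}n^{-1/2}.$$

By E3 and Hölder's inequality, $Ph\le C_k(\int hf)^{1-1/k}\|h\|_\infty^{1/k}$ almost everywhere on $\mathcal Y$, for $h\ge0$. Taking $k$ large and using Lemma A.4(ii), we get on $\mathcal Y$

$$P1_j\le Cn^\varepsilon\bar p_j,\qquad P|D|\le Cn^\varepsilon/L,\qquad P(D^2)\le Cn^\varepsilon L^{-2/3}. \tag{a9}$$

[Step 1] The first term is $O(K^{-1/2}/L)$ by Lemma A.4(iii). By (a9) and Lemma A.2(ii), the second has mean $O(n^\varepsilon K^{-1/2}/L)$ and standard deviation $O(n^\varepsilon L^{-1/3}n^{-1/2})$.

[Step 2] We have $K^{1/2}/n\le CK^{1/6}(\bar p_j/n)^{1/2}$. With (a9), this gives on $\mathcal E$

$$|\nu_n[g_l(X)1_j(X^+)]|\le Cn^{2\varepsilon}K^{1/6}(\bar p_j/n)^{1/2}.$$

By the Cauchy–Schwarz inequality, the third term is at most $Cn^{2\varepsilon}K^{1/6}(L/n)^{1/2}\|\Delta_J\|_*$ in absolute value. Its root mean square is $O(n^{3\varepsilon}K^{1/6}L/n)$ by Lemma A.5.

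[Step 3] The fourth term equals $\int(P^*g_l)\Delta_Jf$. By E3 and Minkowski's inequality, $P^*g_l$ has $L^k(f)$ norm at most $C_kK^{-1/2}$ for every $k$. So $P^*g_l-a_l$ has negligible $L^2(f)$ norm, and it suffices to bound $\int a_l\Delta_Jf$.

Put $F_k=\sum_j\bar p_ja_{l,k}(j)\Delta_k(j)$. Then $F_0=0$, $F_J=\int a_l\Delta_Jf$, and $\mathbb M[a_{l,k+1}(X)\Delta_k(X^+)]=F_k$. Multiply (a8) by $a_{l,k+1}(j)$ and sum over $j$:

$$F_{k+1}-F_k=\nu_n[a_{l,k+1}(X)Z_k]+\nu_n[a_{l,k+1}(X)\{\Delta_k(X^+)-\Delta_{k+1}(X)\}] .$$

Since $P^*1=f^+/f\le1+C/J$, every $a_{l,k}$ is bounded by $Cn^\varepsilon K^{-1/2}$. By Lemma A.2(ii), the first term on the right has root mean square $O(n^{2\varepsilon}K^{-1/2}n^{-1/2})$. On $\mathcal E$, the second is at most

$$Cn^{2\varepsilon}K^{-1/2}(L/n)^{1/2}\max_k\|\Delta_k\|_*$$

in absolute value. Sum over $k$, and use Lemma A.5 and $L\le n^{1/2}$. The root mean square of $1_{\mathcal E}F_J$ is $O(n^{3\varepsilon}K^{-1/2}n^{-1/2})$.

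By W1, both $K^{-1/6}$ and $L^{-1/3}$ are at most $n^{-\alpha/9}$. Since $3\varepsilon<\alpha/9$, the lemma follows. ■

### A.3 Proofs for Sections 2 and 3

**Proof of Proposition 2.1** Each unit is a Markov chain that satisfies the hypotheses of Harris' theorem, uniformly in $i$. Let $\varpi_i$ be its invariant density. The recursion $|y_t|\le\rho|y_{t-1}|+2B+|u_t|$ and Fatou's lemma bound the fourth moment of $\varpi_i$. Integrating the Harris bound against $\varpi_i$ gives E2(ii), after enlarging $B$ and $\rho$. Stationarity gives E2(iii). Together with (a3), it also gives E1(iii).

For E3, note that $c\le\varpi_i\le C$ on $\mathcal Y$. By invariance,

$$\varpi_i(y)\ge c\inf_{x'\in\mathcal Y}q(y-m(x')-\mu_i).$$

Let $p_i^{(j)}$ be the $j$-step transition density. By (3),

$$\int\{p_i^{(1)}(x,y)/\varpi_i(y)\}^k\varpi_i(y)\,dy\le C_k\qquad(x\in\mathcal Y).$$

Jensen's inequality and invariance extend this bound to every $j\ge1$. Now $f=N^{-1}\sum_i\varpi_i$. For $x\in\mathcal Y$, the density $\kappa(x,\cdot)f$ is at most $C$ times a mixture over $j$ of $N^{-1}\sum_ip_i^{(j)}(x,\cdot)$. Joint convexity of $(a,b)\mapsto a^k/b^{k-1}$ gives E3. ■

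**Proof of Theorem 3.1** For any $\theta$, put $A=m_*-g^\top\theta$ on $\mathcal Y$. Lemma A.7 gives, on $\mathcal E$,

$$\widehat m-m_*=g^\top\widehat\Gamma^{-1}(\xi+\zeta+e)+\big\{g^\top\widehat\Gamma^{-1}\mathbb M_n[g(X)A(X)]-A\big\}. \tag{a10}$$

On $\mathcal E$, the matrix $\widehat\Gamma^{-1}$ is bounded, and each coordinate of $\xi+\zeta+e$ has mean square $O(1/n)$. The vector $g(y)$ is supported on one block and has $|g(y)|^2\le CK$. The first term of (a10) therefore has mean square $O(K/n)$ on $\mathcal E$, uniformly in $y$.

The span of $g$ contains the constants, so we can choose $\theta$ with $\|A\|=b_K$. The projection inequality gives

$$|\widehat\Gamma^{-1/2}\mathbb M_n[gA]|^2\le\mathbb M_n[A^21_{\mathcal Y}],$$

and the right side has mean at most $Cb_K^2$. This bounds the term in braces in $L^2(\mathcal Y)$.

Alternatively, choose $\theta$ with $\sup_{\mathcal Y}|A|=\bar b_K$. Then $|\mathbb M_n[g_lA]|\le C\bar b_KK^{-1/2}$ on $\mathcal E$, so the term in braces is at most $C\bar b_K$ in absolute value on $\mathcal Y$.

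Clipping does not increase the error, because $m_*$ is bounded on $\mathcal Y$. It also makes the contribution of $\mathcal E^c$ negligible. ■

**Proof of Theorem 3.2** For large $K$, the vector $\gamma$ is supported on two blocks and $|\gamma|^2\asymp K$. Hence $v\asymp K/n$. By (a10), (a2), Lemmas A.6 and A.7, and the condition on $\bar b_K$, the error of the contrast is $\gamma^\top\Gamma^{-1}\xi+o_p(v^{1/2})$.

Put $x_{i,t}=\gamma^\top\Gamma^{-1}g(y_{i,t-1})$. The leading term is $n^{-1}\sum_{i,s}x^*_{i,s}u_{i,s}$. It is a martingale when the units are listed one after another. By Lemma A.3, its conditional variance is

$$\sigma^2\gamma^\top\Gamma^{-1}\widehat\Gamma\Gamma^{-1}\gamma/n=v\{1+o_p(1)\}.$$

Also $|x^*_{i,s}|\le CK\log n$. The sum of the fourth moments of the increments, divided by $v^2$, is therefore at most

$$CK^2\log^2n/(n^2v)=O(K\log^2n/n)\to0 .$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the normal limit.

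By (a2), $\widehat\Gamma$ may replace $\Gamma$. For $\widehat\sigma^2$, put $U=Y-Y^+-m(X)+m(X^+)$. Then $\mathbb MU^2=2\sigma^2$ and $\mathbb MU^4\le C$. Lemma A.2(i), applied to $\min\{U^2,n^{1/2}\}$, gives $\mathbb M_nU^2\to_p2\sigma^2$.

It remains to show that $\widetilde m-m_*$ is small in empirical mean square. On $\mathcal E$,

$$\mathbb M_n[\Delta_J(X)^2+\Delta_J(X^+)^2]\le C\|\Delta_J\|_*^2=o_p(1).$$

The corresponding averages for $D+r$ have mean at most $C\int(D^2+r^2)f$. This tends to zero by Lemma A.4(ii) and the end of the proof of Lemma A.6. Thus $\widehat\sigma^2\to_p\sigma^2$. ■

### A.4 Proof of Theorem 4.1

**Upper bound.** All bounds in this part are uniform over $\mathcal P$. We have $I\asymp1$, $\Omega\asymp n^{1/(2\delta+1)}$ and $R_n\asymp\Omega/n\asymp\Omega^{-2\delta}$. Also $b_K^2\le CK^{-2\delta}=o(R_n)$. As before, $\mathcal E^c$ can be ignored. By (a10),

$$\widehat m-m_*=\Xi+\Xi_1,\qquad \Xi=g^\top\Gamma^{-1}(\xi+\zeta),\qquad \mathbb E[1_{\mathcal E}\|\Xi_1\|^2]\le C(b_K^2+n^{-c}K/n)=o(R_n).$$

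On $\mathcal E$ we have $\widehat\Omega/\Omega=1+O(n^{-c})$, by (a2) and Lemma A.1(ii). The multipliers of $S_{\widehat\Omega}$ and $S_\Omega$ then differ by at most $Cn^{-c}\min\{1,|k/\Omega|^\delta\}$. Hence

$$\|(S_{\widehat\Omega}-S_\Omega)(\vartheta_n\widehat m)\|\le Cn^{-c}\{\|\widehat m-m_*\|+\Omega^{-\delta}\|(\vartheta_nm_*)^{(\delta)}\|\},$$

which has mean square $o(R_n)$. Also $\mathbb E\|(1-\vartheta_n)\Xi\|^2\le C(K/n)\log^{-2}n=o(R_n)$. Up to terms of mean square $o(R_n)$, therefore,

$$\check m-m_*=S_\Omega(\vartheta_n\Xi)-(1-S_\Omega)(\vartheta_nm_*).$$

The first term has mean zero and the second is nonrandom.

For real $h\in L^2[0,1]$, Bessel's inequality in $L^2(f)$ gives $(\int hg)^\top\Gamma^{-1}(\int hg)\le\int_0^1h^2/f$. By Lemma A.6,

$$\operatorname{Var}\int h\,\Xi\le\{1+o(1)\}\frac{\sigma^2}n\int_0^1\frac{h^2}f ,$$

uniformly in $h$. Each Fourier coefficient of $\vartheta_n\Xi$ thus has second moment at most $\{1+o(1)\}I/n$. The variance term is at most

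$$\{1+o(1)\}\frac In\sum_k\ell_k^2=\{1+o(1)\}\frac{I\Omega}{\pi n}\int_0^1(1-x^\delta)^2dx .$$

For the bias, the derivatives of $m_*$ up to order $\delta$ are bounded in $L^2[0,1]$, by interpolation. Leibniz' rule gives $(\vartheta_nm_*)^{(\delta)}=\vartheta_nm^{(\delta)}+h$. Here $h$ is periodic and $\|h'\|$ is bounded by a power of $\log n$. The part of $h$ at frequencies above $n^{1/(4\delta+2)}$ therefore has norm $o(1)$. The squared bias is at most

$$\{Q+o(1)\}\Omega^{-2\delta}=\{1+o(1)\}\frac{I\Omega}{\pi n}\int_0^1x^\delta(1-x^\delta)\,dx .$$

The two integrals sum to $\delta/(\delta+1)$. This proves (i).

**Lower bound.** By passing to subsequences, we may assume that $T$ is fixed or that $T\to\infty$. Fix a small $\eta>0$. Constants in this part may depend on $\eta$, on the auxiliary functions chosen below, and on $T$ when it is fixed. Let $f_\circ$ be the $\mathcal N(0,\sigma^2)$ density. Let $I_\circ,\Omega_\circ,R_\circ$ be the values of $I,\Omega,R_n$ when $f=f_\circ$.

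[Step 1: the prior] Cut $[0,1]$ into $M=\lceil\log n\rceil$ equal blocks. Let $\vartheta$ be smooth, with values in $[0,1]$, compact support in $(0,1)$, and $\int_0^1(1-\vartheta)\le\eta$. On block $j$ put

$$e_{jk}(y)=\sqrt{2M}\cos\{\pi k(My-j+1)\},\qquad \varphi_{jk}(y)=\vartheta(My-j+1)e_{jk}(y),$$

and let both vanish elsewhere. Put $x_k=\pi kM/\{(1-\eta)\Omega_\circ\}$, and keep those $k$ with $\eta\le x_k<1$. Define

$$m=m_\theta=\sum_{j,k}\theta_{jk}\varphi_{jk},\qquad v_j=\frac{\sigma^2}{nf_\circ(j/M)},\qquad \lambda_{jk}=v_j(x_k^{-\delta}-1).$$

Let the $\theta_{jk}/\sqrt{\lambda_{jk}}$ be i.i.d. Their density is smooth and compactly supported, with mean zero, variance one, and Fisher information at most $1+\eta$.

Throughout the support of the prior, $|\theta_{jk}|\le Cn^{-1/2}$. Since $\delta\ge2$,

$$\|m\|^2\le CR_\circ,\qquad \|m\|_\infty\le C\Omega_\circ n^{-1/2}\le Cn^{-3/10},\qquad \|m'\|\le C\Omega_\circ^{1-\delta}\to0. \tag{a11}$$

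Leibniz' rule and orthogonality on each block give

$$\|m^{(\delta)}\|^2\le\{1+o(1)\}\sum_{j,k}(\pi kM)^{2\delta}\theta_{jk}^2 .$$

The sum has $O(\Omega_\circ)$ independent terms, each $O(1/\Omega_\circ)$. By (6), its mean is at most $(1-\eta)^{2\delta+1}Q+o(1)$. So $m_\theta$ lies in the Sobolev ball with prior probability tending to one.

[Step 2: the laws] The units are i.i.d. Under a reference law $\mathbb P_\circ$, let $y_t=\mu+z_t$ for $0\le t\le T$, where the $z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\mu$.

Choose smooth, compactly supported $\chi_0,\chi_1,\chi_2$ with

$$\mathbb E_\circ[\chi_a(z_t)z_t^b]=1\{a=b\},\qquad a,b\in\{0,1,2\}.$$

For $\chi_0$ and $\chi_2$, use combinations of two even bump functions. For $\chi_1$, use a rescaled odd truncation of $z/\sigma^2$. It can be taken arbitrarily close to $z/\sigma^2$ in $L^2(f_\circ)$.

Let $\omega_t$ be bounded functions of $(\mu,y_0,\dots,y_t)$, Lipschitz in $y_t$, to be chosen below. Write $m_t=m(y_{t-1})$ for $t\ge1$, $m_0=0$, and $\mathcal F_{-1}=\sigma(\mu)$. Put

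$$G_t=m_t\chi_1(z_t)+m_t^2\chi_2(z_t)+m(y_t)\omega_t-\sum_{b=0}^2\chi_b(z_t)\,\mathbb E_\circ[m(y_t)\omega_tz_t^b\mid\mathcal F_{t-1}] .$$

Then $\mathbb E_\circ[G_tz_t^b\mid\mathcal F_{t-1}]$ equals $0$, $m_t$ and $m_t^2$ for $b=0,1,2$. By (a11), $G_t=O(n^{-3/10})$. Its derivative in $y_t$ has bounded support and $L^1$ norm $o(1)$, uniformly.

Let $\mathbb P_\theta$ have density $W_\theta=\prod_{t=0}^T(1+G_t)$ relative to $\mathbb P_\circ$. Under $\mathbb P_\theta$, the variable $z_t$ has conditional density $f_\circ(z_t)(1+G_t)$. Hence $u_t=z_t-m_t$ has conditional mean zero and variance $\sigma^2$, and (1) holds. We will have $|\mu|\le1$. So, for large $n$, E1 and E2(i) hold with constants that depend only on $\sigma$.

In Steps 3 and 4 we verify the remaining assumptions and show that $R_n(\mathbb P_\theta)\le(1+\eta)R_\circ$. We also show that the Fisher information of the observed panel about $\theta_{jk}$ satisfies

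$$\mathcal I_{jk}(\theta)\le(1+\eta)/v_j \tag{a12}$$

for large $n$, uniformly in $j$, $k$ and $\theta$. Write $\varphi=\varphi_{jk}$, and note that $\int\varphi^2\le1$ and $\int|\varphi|\le M^{-1/2}\to0$.

[Step 3: $T\to\infty$] Take $\mu=0$ and $\omega_t=0$. The process is a Markov chain. All its marginal and multistep transition densities equal $f_\circ\{1+O(n^{-3/10})\}$, and its Dobrushin coefficient is $O(n^{-3/10})$. This gives E2(ii), E2(iii), E3, and the bound on $R_n(\mathbb P_\theta)$.

The score of a unit is the sum of the martingale differences

$$\varphi(y_{t-1})\{\chi_1(z_t)+2m_t\chi_2(z_t)\}/(1+G_t).$$

Thus $\mathcal I_{jk}\le\{1+o(1)\}NTf_\circ(j/M)\,\mathbb E_\circ\chi_1(z_t)^2$. Since $NT/n\to1$, (a12) holds once $\chi_1$ is close enough to $z/\sigma^2$.

[Step 4: $T$ fixed] Let $\mu$ have a continuously differentiable density $\varrho$ on $\mathbb R$, supported on $[-\tau,\tau]$, with finite Fisher information. Here $\tau\le1$ is small and fixed.

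Now $W_\theta=1+O(n^{-3/10})$, which gives E2(iii). For $x\in\mathcal Y$ we have $\kappa(x,y)\le Ce^{C|y|}$, and $f(y)\le2\sup_{|a|\le1}f_\circ(y-a)$. These constants depend only on $\sigma$, so E3 holds. For small $\tau$ and large $n$, the law of $(y_0,\dots,y_T)$ is within $\rho^T/3$ of a product law in total variation, which gives E2(ii). Taking $\tau$ small also makes $f/f_\circ$ as close to one on $\mathcal Y$ as we wish. This gives the bound on $R_n(\mathbb P_\theta)$.

For $1\le t\le T$, define

$$\omega_{t-1}^\circ=c_t\Big\{\frac{\varrho'}{\varrho}(\mu)+\frac1{\sigma^2}\sum_{s=0}^{t-1}z_s\Big\}.$$

Let $\omega_{t-1}$ be $\omega_{t-1}^\circ$ clipped to $[-R,R]$, and let $\omega_T=0$. Given $y_{t-1}\in\mathcal Y$, the variable $z_{t-1}$ is bounded. Also, the conditional law of $(\mu,z_0,\dots,z_{t-2})$ has a bounded density relative to its unconditional law. Hence

$$\mathbb E_\circ[\varphi(y_{t-1})^2(\omega_{t-1}-\omega^\circ_{t-1})^2]\to0\quad\text{as }R\to\infty,$$

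uniformly in $n$, $j$ and $k$.

Let $\mathbf y=(y_0,\dots,y_T)$ and $\dot W=\partial W_\theta/\partial\theta_{jk}$. The information in one observed unit is

$$\mathbb E_\circ\frac{(\mathbb E_\circ[\dot W\mid\mathbf y])^2}{\mathbb E_\circ[W_\theta\mid\mathbf y]}=\{1+o(1)\}\,\mathbb E_\circ(\mathbb E_\circ[\dot W\mid\mathbf y])^2 .$$

The derivative of the last sum in $G_t$ is $O(\int|\varphi|)=o(1)$. Therefore, in $L^2(\mathbb P_\circ)$ and uniformly,

$$\dot W=\sum_{t=1}^T\varphi(y_{t-1})\{\chi_1(z_t)+\omega_{t-1}\}+o(1).$$

By the choice of $\chi_1$ and $R$, this is as close as we wish to

$$\dot W^\circ=\sum_{t=1}^T\varphi(y_{t-1})(z_t/\sigma^2+\omega_{t-1}^\circ).$$

The joint density of $(\mu,\mathbf y)$ under $\mathbb P_\circ$ has a derivative in $\mu$ that integrates to zero over $\mu$. That is,

$$\mathbb E_\circ\Big[\frac{\varrho'}\varrho(\mu)+\frac1{\sigma^2}\sum_{s=0}^Tz_s\ \Big|\ \mathbf y\Big]=0 .$$

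It follows that

$$\mathbb E_\circ\Big[\frac{z_t}{\sigma^2}+\omega^\circ_{t-1}\ \Big|\ \mathbf y\Big]=\frac1{\sigma^2}\mathbb E_\circ\Big[z_t-c_t\sum_{s\ge t}z_s\ \Big|\ \mathbf y\Big]=\frac{c_t}{\sigma^2}\sum_{s>t}(z_t-z_s),$$

because $z_t-z_s=y_t-y_s$ is observed. Lemma A.3 now gives

$$\mathbb E_\circ(\mathbb E_\circ[\dot W^\circ\mid\mathbf y])^2=\sigma^{-2}(T-H_T)\,\mathbb E_\circ\varphi(y_0)^2 .$$

Multiply by $N$. Choosing first $\tau$, then $\chi_1$ and $R$, and then $n$ large, we obtain (a12).

[Step 5: the risk bound] We use the van Trees inequality (Gill and Levit, 1995). Consider a regular model with a scalar parameter $\theta$ and information $\mathcal I(\theta)$. Let the prior be smooth and compactly supported, with information $\mathcal I_0$. Then any estimator of a smooth function $\psi(\theta)$ has Bayes risk at least $(\mathbb E\psi')^2/(\mathbb E\mathcal I+\mathcal I_0)$. Our model is regular, since its likelihood ratio is a positive polynomial in $\theta$ with bounded coefficients.

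The $e_{jk}$ are orthonormal and orthogonal to the constants. Hence

$$\mathcal L(h)\ge\sum_{j,k}\Big\{\int(h-m_\theta)e_{jk}\Big\}^2 .$$

The derivative of $\int m_\theta e_{jk}$ in $\theta_{jk}$ is $\int\varphi_{jk}e_{jk}\ge1-2\eta$. Apply the inequality to each coordinate, holding the others fixed, and use (a12). The Bayes risk of any estimator is at least

$$\frac{(1-2\eta)^2}{1+\eta}\sum_{j,k}\frac1{v_j^{-1}+\lambda_{jk}^{-1}}=\frac{(1-2\eta)^2}{1+\eta}\sum_{j,k}v_j(1-x_k^\delta).$$

The last sum equals

$$\{1+o(1)\}\frac{(1-\eta)I_\circ\Omega_\circ}{\pi n}\int_\eta^1(1-x^\delta)\,dx .$$

The ratio of the resulting bound to $R_\circ$ tends to one as $n\to\infty$ and then $\eta\to0$.

It remains to discard those $\theta$ for which $m_\theta$ is outside the Sobolev ball. By (a11), every $m_\theta$ lies in a ball of squared radius $CR_\circ$ in $L^2[0,1]$ modulo constants. Projecting an estimator onto this ball does not increase its loss and makes the loss $O(R_\circ)$. By Step 1, the discarded values then contribute $o(R_\circ)$ to the Bayes risk. The remaining values give models in $\mathcal P$ with $R_n(\mathbb P_\theta)\le(1+\eta)R_\circ$. The lower limit in (ii) is therefore at least one, and (i) completes the proof. ■

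## References

Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models, *Journal of Econometrics*, 68, 29-51.

Belitser, E.N., and B.Y. Levit (1995). On minimax filtering over ellipsoids, *Mathematical Methods of Statistics*, 4, 259-273.

Bonhomme, S., K. Dano, and B.S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback, *Becker Friedman Institute Working Paper*, 2025-93.

Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data, *Journal of Business and Economic Statistics*, 10, 20-26.

Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting, *Annals of Statistics*, 24, 1126-1144.

Gill, R.D., and B.Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound, *Bernoulli*, 1, 59-79.

Golubev, G.K., and M. Nussbaum (1990). A risk bound in Sobolev class regression, *Annals of Statistics*, 18, 758-778.

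Hairer, M., and J.C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains, in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Basel: Birkhäuser, 109-117.

Hall, P., and C.C. Heyde (1980). *Martingale Limit Theory and Its Application*, New York: Academic Press.

Horowitz, J.L., and E. Mammen (2004). Nonparametric estimation of an additive model with a link function, *Annals of Statistics*, 32, 2412-2443.

Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, *Annals of Probability*, 16, 305-312.

Lee, Y. (2005). Nonparametric estimation of dynamic panel models, *mimeo*, Yale University, version of December 15.

Lee, Y. (2014). Nonparametric estimation of dynamic panel models with fixed effects, *Econometric Theory*, 30, 1315-1347.

Nickell, S. (1981). Biases in dynamic models with fixed effects, *Econometrica*, 49, 1417-1426.

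Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise, *Problems of Information Transmission*, 16, 120-133.

Puterman, M.L. (1994). *Markov Decision Processes*, New York: Wiley.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, 10, 1040-1053.

Su, L., and X. Lu (2013). Nonparametric dynamic panel data models: Kernel estimation and specification testing, *Journal of Econometrics*, 176, 112-133.

Su, L., and Y. Zhang (2016). Semiparametric estimation of partially linear dynamic panel data models with fixed effects, *Advances in Econometrics*, 36, 137-204.

Wu, P., K. Sun, and Z. Xiao (2026). Double/debiased machine learning for continuous treatment effects in panel data with endogeneity, arXiv:2605.17910.
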